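# Lossy Compression of Graphon Models: The Rate–Distortion Function Beyond the Quadratic Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study lossy compression of the random graph generated by a graphon, under Hamming distortion. The quadratic term of the rate–distortion function is known, and it vanishes from the Bayes distortion $D_*$ onward. For every graphon and every positive distortion we determine the coefficient of the linear term, which may be infinite. From $D_*$ onward it is the convex envelope of a single-vertex labelling problem. The labelling problem itself gives the limiting distortion of optimal fixed-length codes, uniformly over all graphons, at rates between $1$ and $o(\sqrt n)$ nats per vertex. Such codes can require a strictly larger rate than Shannon's function. For geometric graphs in $[0,1]^d$ whose connection function is monotone and varies only on a compact subinterval of $(0,\sqrt d/2)$, we find the entire rate–distortion function to within $O(n)$. For any monotone connection function that crosses $1/2$ with finite nonzero slope at a distance in $(0,\sqrt d/2)$, the rate at $D_*$ is $\frac d3n\log n+O(n)$.

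**Keywords:** graphon, rate–distortion theory, network compression, stochastic block model, random geometric graph

## 1 Introduction

A network that is too large to store exactly may still be stored with a small fraction of errors. The cost of doing so is measured by the rate–distortion function, which takes over the role that entropy has in lossless compression [3]. For graphs generated by a graphon, the leading term of the entropy is given in Janson's monograph [7]. Baker et al. [2] bounded the remainder for soft random geometric graphs with Hölder connection functions. Loehde-Woolard and Meyer [9] extended that bound to piecewise Hölder graphons, and they raise the problem of characterizing lossy compression for general graphons.

Lossy compression has been studied for the stochastic block model (SBM) [18] and for soft random geometric graphs [2, 17]. As far as we are aware, the known results identify only the term of order $n^2$, where $n$ is the number of vertices. This term is zero once the permitted distortion reaches the error $D_*$ of a decoder who knows all the latent positions. For the hard random geometric graph (RGG) it is zero at every distortion. The rate in this range comes from describing the positions approximately, and comparison with a decoder who already knows them cannot measure it.

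In this paper we determine the linear term of the rate, finite or infinite, for every graphon and every positive distortion. The main step is a converse with no regularity assumption. At rates between $1$ and $o(\sqrt n)$ nats per vertex, an encoder who sees the whole graph does asymptotically no better than one who labels each vertex separately from its latent position. A second converse applies at every slope of the rate–distortion curve. It gives the SBM rate to within $O(1)$ at each distortion in $(0,D_*)$. For monotone connection functions, under the restrictions in Section 3.2, it gives the rate of geometric graphs to within $O(n)$ and reveals a critical regime of order $n\log n$ at $D_*$.

Section 2 fixes notation and recalls earlier results. Section 3 states the theorems and applies them to block models and geometric graphs. Section 4 works out two examples, and Section 5 discusses what remains open. The proofs are in Appendices A–C.

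## 2 Background

Graphs are simple, with vertex set $[n]=\{1,\dots,n\}$ and $n\ge2$, and $N=\binom n2$. Logarithms are natural, $h$ is the binary entropy function, and $u_+=\max(u,0)$.

### 2.1 Random Graphs and Graphons

Let $\mu$ be a Borel probability measure on a compact metric space $\Omega$. A *graphon* is a symmetric Borel function $W:\Omega^2\to[0,1]$. Every graphon model can be represented in this way [7]. To generate $G=G(n,W)$, draw $X=(X_1,\dots,X_n)$ independently from $\mu$, and then include each edge $ij$ independently with probability $W(X_i,X_j)$. Double integrals are taken against $\mu\otimes\mu$ unless another measure is shown.

An SBM is the case of a finite $\Omega$, whose points are the communities. A geometric graph has $\Omega=[0,1]^d$ with Lebesgue measure and $W(x,y)=p(\|x-y\|)$ for a *connection function* $p$. The hard RGG has $p=\mathbf 1_{[0,\tau]}$.

For a countable measurable partition $\mathcal P$ of $\Omega$, let $H(\mathcal P)$ be its entropy. Let $W_{\mathcal P}$ be obtained by averaging $W$ over products of cells.

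### 2.2 Rate–Distortion and Graphs

Let $d_H$ count the pairs on which two graphs differ. Shannon's rate–distortion function is
$$R_n(D)=\min\{I(G;\hat G):\ \mathbb E\,d_H(G,\hat G)\le ND\}.$$
It is convex, continuous and non-increasing. Variable-length codes attain it up to an additive logarithmic term [8]. For fixed-length codes with $r$ nats per vertex, the best distortion is
$$D_n(r)=\min_{|\mathcal C|\le e^{rn}}\ \frac1N\,\mathbb E\min_{g\in\mathcal C}d_H(G,g),$$
where $\mathcal C$ ranges over sets of graphs.

The *Bayes distortion* is $D_*=\iint\min(W,1-W)$. For $0<D<D_*$, define the *water level* $\theta\in(0,\frac12)$ and the function $\rho$ by
$$\iint\min(W,1-W,\theta)=D,\qquad \rho(D)=\iint\big(h(W)-h(\theta)\big)_+ .\tag{1}$$
Put $\rho(D)=0$ for $D\ge D_*$. Then $N\rho(D)$ is the rate when $X$ is known to the decoder.

**Proposition 1 (Gray [4], Janson [7]).** *For $D>0$ we have $N\rho(D)\le R_n(D)\le N\rho(D)+I(X;G)$, and $I(X;G)=o(n^2)$.*

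The main result of [9] improves the last estimate to $O(n\log n)$ for piecewise Hölder graphons with polytope domain. For block models the following is known.

**Proposition 2 (Wafula et al. [18]).** *For an SBM, $R_n(D)=N\rho(D)+O(n)$. In particular, $R_n(D)=O(n)$ for $D\ge D_*$.*

For the hard RGG, Vippathalla et al. [16] bound the entropy $R_n(0)$ and determine its leading term in several cases. In a related direction, Mao and Zhang [10] give rate–distortion lower bounds for Gram matrices of random vectors.

## 3 Rate and Distortion for General Graphons

A *labelling* is a random variable $U$, with values in a standard Borel space, that is jointly distributed with a point $\xi\sim\mu$. Let $(\xi',U')$ be an independent copy, and put
$$W_U=\mathbb E[W(\xi,\xi')\mid U,U'],\qquad \operatorname{err}(U)=\mathbb E\min(W_U,1-W_U).$$
Thus $\operatorname{err}(U)\ge D_*$ is the error made in guessing an edge from the labels of its endpoints. Define
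$$r_W(D)=\inf\{I(\xi;U):\operatorname{err}(U)\le D\},\qquad \delta_W(r)=\inf\{\operatorname{err}(U):I(\xi;U)\le r\}.$$
Let $\breve r_W$ be the greatest convex minorant of $r_W$ on $[D_*,\infty)$.

For $0<\theta<\frac12$, let $u^\theta=\min(\max(u,\theta),1-\theta)$ be the *clipping* of $u\in[0,1]$. Let $[x]_\theta$ be the set of $x'$ such that $W(x',\cdot)^\theta=W(x,\cdot)^\theta$ almost everywhere. The entropy of these classes is
$$H_\theta=-\int\log\mu([x]_\theta)\,d\mu(x)\in[0,\infty].$$

**Theorem 1.** *Let $W$ be any graphon.*

*(a) If $D\ge D_*$, then $R_n(D)/n\to\breve r_W(D)$. The limit is finite when $D>D_*$.*

*(b) If $0<D<D_*$ has water level $\theta$, then $\big(R_n(D)-N\rho(D)\big)/n\to H_\theta$.*

For fixed-length codes the convex envelope disappears, and the error bound does not depend on $W$.

**Theorem 2.** *There is an absolute constant $C$ such that, for every graphon, every $n\ge2$ and every $r>0$,*
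$$\delta_W(r)-C\,\frac{1+r}{r}\Big(\frac{(1+r)^2}{n}\Big)^{1/9}\le D_n(r)\le\delta_W(r)+C\sqrt{\frac{\log(nr+2)}{n}}.\tag{2}$$

The distortion of any codebook is concentrated around its mean, by (9) below. So (2) also gives a strong converse: for fixed $r,t>0$, a code of rate $r$ reaches distortion $\delta_W(r)-t$ only with exponentially small probability.

To prove the converse we extract a labelling from an arbitrary code. We fix a small set of reference vertices and label every other vertex by its adjacencies to them in the decoded graph. The chain rule shows that two labels tell almost as much about an edge as the decoded graph does. The labels may still be correlated, since they were chosen jointly. Revealing a second set of vertices removes this correlation, and it reveals too few bits to change the law of a latent position by much. The conditioning device comes from Montanari [14] and Raghavendra and Tan [15], and is used for mean-field bounds in [6]. Describing vertices by their links to reference vertices is familiar from proofs of the Aldous–Hoover theorem [1].

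To handle rates that grow faster than $n$, we parametrize the curve by its slope. For $0<\theta<\frac12$ put $\beta=\log\frac{1-\theta}\theta$ and
$$f_\theta(u)=\big(h(u)-h(\theta)\big)_++\beta\min(u,1-u,\theta)=h(u^\theta)+\log(1-\theta)-\beta|u-u^\theta|.\tag{3}$$
Define the *excess*
$$\mathcal E_n(\theta)=\min_{\hat G}\big\{I(G;\hat G)+\beta\,\mathbb E\,d_H(G,\hat G)\big\}-N\iint f_\theta(W).$$
By convex duality, for all $D\ge0$,
$$R_n(D)=\sup_{0<\theta<1/2}\Big\{N\iint f_\theta(W)-N\beta D+\mathcal E_n(\theta)\Big\}.\tag{4}$$
The function $f_\theta$ is concave. Using its midpoint gap, define
$$J_\theta(u,v)=f_\theta\Big(\frac{u+v}2\Big)-\frac{f_\theta(u)+f_\theta(v)}2,\qquad K_\theta(x,x')=\int J_\theta\big(W(x,y),W(x',y)\big)\,d\mu(y),$$
$$\Lambda_\theta(t)=-\int\log\Big(\int e^{-tK_\theta(x,x')}\,d\mu(x')\Big)d\mu(x).$$

**Theorem 3.** *For every graphon, every $n\ge2$, every $0<\theta<\frac12$ and every countable partition $\mathcal P$,*
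$$\sum_{m=0}^{n-1}\Lambda_\theta\Big(\frac{\lfloor m/2\rfloor}{10}\Big)\le\mathcal E_n(\theta)\le nH(\mathcal P)+N\iint\big[f_\theta(W_{\mathcal P})-f_\theta(W)\big].\tag{5}$$
*The lower bound remains valid if, in $\Lambda_\theta$, the point $x'$ is drawn from $\mu$ conditioned on the cell of $x$ in a fixed finite partition.*

The upper bound adapts the discretization argument of [2, 7, 9]. For the lower bound we expose the graph one row at a time and split each row in half. In one half we add noise until the edge probabilities are clipped, which makes the Shannon lower bound applicable at no loss. In the other half the code pays a penalty for contradicting an edge whose value is predictable. Both effects then enter a Hellinger-type bound on mutual information, following Haussler and Opper [5].

### 3.1 The Rate of the Stochastic Block Model

Theorem 1 identifies the coefficient of the $O(n)$ term in Proposition 2. Below $D_*$ the remaining error is bounded.

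**Corollary 1.** *Consider an SBM with $k$ communities, and let $0<D<D_*$ have water level $\theta$. Let $K_{\min}$ be the least positive value of $K_\theta$, or $\infty$ if there is none. For all $n\ge2$,*
$$nH_\theta-2k\Big(1+\frac{10}{K_{\min}}\Big)\le R_n(D)-N\rho(D)\le nH_\theta .$$

As the distortion grows, communities whose clipped rows agree are merged. The linear coefficient is therefore a non-increasing step function of $D$ on $(0,D_*)$.

### 3.2 The Rate of the Random Geometric Graph Model

Let $p:[0,\sqrt d]\to[0,1]$ be non-increasing, and extend it to $\mathbb R$ by its endpoint values. Define
$$\omega_\theta(p,\varepsilon)=\int_{\mathbb R}J_\theta\big(p(s),p(s+\varepsilon)\big)\,ds,\qquad \varepsilon_n(p,\theta)=\sup\{\varepsilon\in(0,1]:n\,\omega_\theta(p,\varepsilon)\le1\}.$$
Fix $0<\tau_0<\tau_1<\sqrt d/2$. Let $p^\circ$ agree with $p$ on $[\tau_0,\tau_1]$ and be extended by its endpoint values.

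**Theorem 4.** *There is $C=C(d,\tau_0,\tau_1)$ such that, for every non-increasing $p$, every $n\ge2$ and every $0<\theta<\frac12$,*
$$dn\log\frac1{\varepsilon_n(p^\circ,\theta)}-Cn\le\mathcal E_n(\theta)\le dn\log\frac1{\varepsilon_n(p,\theta)}+Cn.\tag{6}$$
*In particular, if $p=p^\circ$, then replacing $\mathcal E_n(\theta)$ by $dn\log(1/\varepsilon_n(p,\theta))$ in (4) gives $R_n(D)$ to within $Cn$, simultaneously for all $D\ge0$.*

No continuity is assumed, and $p$ may depend on $n$. For a fixed $p$, the behaviour at $D_*$ is decided by how $p$ passes through $\frac12$. We say that $p$ *crosses at $\tau$ with exponent $a\ge0$* if $p>\frac12$ to the left of $\tau$, $p<\frac12$ to the right of $\tau$, and
$$|p(s)-\tfrac12|\asymp|s-\tau|^a\quad\text{as }s\to\tau.\tag{7}$$

**Corollary 2.** *Let $p$ be non-increasing and cross at $\tau\in(0,\sqrt d/2)$ with exponent $a$.*

*(a) Uniformly for $D_*\le D\le\frac12$,*
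$$R_n(D)=\frac{d}{1+a}\,n\log\frac1{D-D_*+n^{-(1+a)/(1+2a)}}+O(n).$$
*In particular, $R_n(D_*)=\frac d{1+2a}\,n\log n+O(n)$.*

*(b) If $p$ is also Lipschitz, then $R_n(D)=N\rho(D)+\frac d2n\log n+O(n)$ for each fixed $0<D<D_*$.*

For the hard RGG with $0<\tau<\sqrt d/2$ we have $a=D_*=0$, and so
$$R_n(D)=dn\log\frac1{D+1/n}+O(n)\qquad(0\le D\le\tfrac12).$$
At $D=0$ this agrees with the entropy conjectured in [16].

For a Lipschitz connection function with $a=1$, such as $p(s)=e^{-(s/s_0)^2}$ with $s_0\sqrt{\log2}<\sqrt d/2$, there are three regimes:
$$R_n(D)=\begin{cases}N\rho(D)+\frac d2\,n\log n+O(n),&0<D<D_*,\\[2pt] \frac d3\,n\log n+O(n),&D=D_*,\\[2pt] \breve r_W(D)\,n+o(n),&D>D_*.\end{cases}$$
The factor $\frac13$ comes from a balance. Locating the vertices to accuracy $\varepsilon$ leaves excess distortion of order $\varepsilon^2$. The encoder can recover this by spending about $n^2\varepsilon^3$ nats on edges whose probability is near $\frac12$. That cost is linear in $n$ when $\varepsilon=n^{-1/3}$.

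## 4 Worked Examples

We first take the model simulated in [9]. It has two equal communities, with edge probability $0.7$ inside a community and $0.3$ between them, so $D_*=0.3$. For $0<D<0.3$ we have $\theta=D$, $H_\theta=\log 2$ and $K_{\min}=\log2-h(0.3)$. Corollary 1 gives
$$-500\le R_n(D)-N\big(h(0.3)-h(D)\big)-n\log2\le0 .$$

Above $D_*$, write the communities as $\xi=\pm1$ and put $M=\mathbb E[\xi\mid U]$. Then $\operatorname{err}(U)=\frac12-\frac15(\mathbb E|M|)^2$. By convexity, $I(\xi;U)\ge\log2-h\big(\frac{1-\mathbb E|M|}2\big)$, with equality for a binary symmetric channel. Hence
$$\lim_{n\to\infty}\frac{R_n(D)}n=\log2-h\Big(\frac{1-\sqrt{5/2-5D}}2\Big),\qquad 0.3\le D\le0.5 .$$
No envelope is needed, because the right side is a power series in $5/2-5D$ with positive coefficients.

The second example shows that the envelope can matter. Suppose $\int W(x,y)\,d\mu(y)=\bar u$ for all $x$, where $D_*<\bar u<\frac12$. Three equal disjoint cliques form such a model. Let $\nu,\nu'$ be the conditional laws of $\xi,\xi'$ given $U,U'$. Then
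$$W_U-\bar u=\iint(W-\tfrac12)\,d(\nu-\mu)\,d(\nu'-\mu).$$
Pinsker's inequality gives $\mathbb E(W_U-\bar u)^2\le I(\xi;U)^2$. Also $\min(w,1-w)\ge w-(w-\bar u)^2/(1-2\bar u)$ for all $w$, so
$$\delta_W(r)\ge\bar u-\frac{r^2}{1-2\bar u}.$$
By Theorem 2, fixed-length codes need asymptotically at least $\sqrt{(1-2\bar u)t}$ nats per vertex to reach distortion $\bar u-t$. On the other hand, $\breve r_W(\bar u-t)=O(t)$, since $\breve r_W$ is convex, is finite above $D_*$ and vanishes at $\bar u$. The ratio of the two rates is unbounded as $t\to0$.

## 5 Concluding Discussion

We have determined the linear term of the rate–distortion function for every graphon at every positive distortion. When its coefficient is infinite, Theorem 3 still gives bounds, but we have shown that they match to within $O(n)$ only for the geometric models of Section 3.2. We do not identify the $O(n)$ term at the critical distortion of those models.

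The exponent $1/9$ in (2) is unlikely to be optimal, and we do not know how far beyond $\sqrt n$ nats per vertex separate labelling remains optimal. Our codes are also not efficient. It would be useful to reach these rates in polynomial time from the graph alone.

## Appendix A: Proofs of Theorem 2 and Theorem 1(a)

Throughout the appendices, a given reconstruction $\hat G$ is taken to be conditionally independent of $X$ given $G$. In this appendix $C$ denotes absolute constants.

We use the Donsker–Varadhan inequality [13] in the form
$$I(A;B)\ge\mathbb E\,\phi(A,B)-\mathbb E\log\int e^{\phi(a,B)}\,dP_A(a)\qquad(\phi\text{ bounded}).\tag{8}$$

Write $G_{ij}=\mathbf 1\{\zeta_{ij}<W(X_i,X_j)\}$ with independent uniform variables $\zeta_{ij}$. Changing the block $(X_i,(\zeta_{ij})_{j<i})$ affects only pairs containing $i$. For $\Phi=\min_{g\in\mathcal C}d_H(G,g)/N$, McDiarmid's inequality [12] therefore gives
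$$P\big(\pm(\Phi-\mathbb E\Phi)\ge t\big)\le e^{-nt^2/2}.\tag{9}$$

**Lemma 1.** *(i) We have $r_W(D)<\infty$ for $D>D_*$, and $\breve r_W$ is right-continuous on $[D_*,\infty)$.*

*(ii) For every labelling and every $r>0$, $\operatorname{err}(U)\ge\delta_W(r)-(I(\xi;U)-r)_+/r$.*

*Proof.* (i) Labelling a point by its cell in a finite partition $\mathcal P$ gives error at most $D_*+\|W-W_{\mathcal P}\|_1$. This proves finiteness, and hence continuity of $\breve r_W$ on $(D_*,\infty)$.

Identify a labelling with the law of the posterior $P_{\xi|U}$. These laws are the probability measures on the space of probability measures on $\Omega$ that have barycentre $\mu$, and they form a weakly compact set. On this set $I(\xi;U)$ is lower semicontinuous. The error is continuous when $W$ is continuous, and it changes by at most $\|W-W'\|_1$ when $W$ is replaced by $W'$. So the error is continuous for every $W$. It follows that the infima defining $r_W$ and $\delta_W$ are attained, and that $r_W(D)\to r_W(D_*)$ as $D\downarrow D_*$.

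For $t>0$, the function $D\mapsto r_W(D_*+t)\big(1-(D-D_*)/t\big)$ is an affine minorant of $r_W$. Thus $\breve r_W(D_*+)\ge r_W(D_*+t)$. Letting $t\to0$ gives $\breve r_W(D_*+)\ge r_W(D_*)\ge\breve r_W(D_*)$.

(ii) If $I(\xi;U)>r$, erase the label independently with probability $q=1-r/I(\xi;U)$. The information becomes $r$, and the error grows by at most $q$. ∎

**Lemma 2.** *Suppose $\eta=(1+r)^2/n$ is below a sufficiently small absolute constant. Let $I(G;\hat G)\le nr$ and $\mathbb E\,d_H(G,\hat G)\le ND$. Then there are labellings $U^z$, indexed by the values of a random variable $Z$, whose errors $e(z)$ and informations $\iota(z)$ satisfy*
$$\mathbb E\,e(Z)\le D+C\eta^{1/9},\qquad\mathbb E\,\iota(Z)\le r+C\eta^{1/9}.$$
*If $\hat G$ takes at most $e^{nr}$ values, then also $\mathbb E(\iota(Z)-r)_+\le C\eta^{1/9}$.*

*Proof.* Put $\gamma=\eta^{1/8}$, $T=\lceil(1+r)/\gamma^2\rceil$ and $T'=\lceil T/\gamma^2\rceil$. Then
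$$T+T'\le6\sqrt n\le n/2,\qquad T(T+T')\le12n\gamma^2.\tag{10}$$

*Step 1: removing the edge noise.* For $\psi\in[0,1]$ let $\ell(x,y,\psi)=W(x,y)(1-\psi)+(1-W(x,y))\psi$, which lies in $[0,1]$. For a fixed graph $g$,
$$d_H(G,g)-\sum_{i<j}\ell(X_i,X_j,g_{ij})=\sum_{i<j}\pm\big(G_{ij}-W(X_i,X_j)\big).$$
Given $X$, the logarithmic moment generating function of this sum at $\lambda$ is at most $N\lambda^2/8$. Apply (8) given $X$, use $I(G;\hat G\mid X)\le nr$, and optimize over $\lambda$. This gives
$$\frac1N\sum_{i<j}\mathbb E\,\ell(X_i,X_j,\hat G_{ij})\le D+\sqrt{\frac r{n-1}}\le D+C\gamma .\tag{11}$$

*Step 2: symmetrization.* Relabel the vertices of $(X,\hat G)$ by an independent uniform permutation $\Pi$. Now $(X,\hat G)$ is exchangeable, $X$ is i.i.d. and independent of $\Pi$, and $I(X;\hat G\mid\Pi)\le nr$. The bound (11) holds for each single pair.

For $S=[s]$ with $s\le n/2$, let
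$$L_S=\mathrm{KL}\big(P_{X_{S^c}\mid\hat G,\Pi,X_S}\,\big\|\,\mu^{\otimes(n-s)}\big).$$
Then $\mathbb EL_S=I(X_{S^c};\hat G\mid\Pi,X_S)\le nr$. Relative entropy with respect to a product measure is superadditive, so exchangeability gives
$$I(X_i;\hat G,X_S)\le\frac{nr}{n-s}\le2r\qquad(i\notin S).\tag{12}$$

Suppose that, before relabelling, $\hat G$ takes at most $e^{nr}$ values. Bayes' rule gives $L_S\le-\log P(\hat G\mid\Pi,X_S)$. The right side exceeds $nr+y$ with probability at most $e^{-y}$, and so
$$\mathbb E(L_S-nr)_+\le1.\tag{13}$$

*Step 3: decoding from two labels.* Write $\hat G[A]$ for the subgraph induced on $A$. The numbers $I(X_n;X_{[t]},\hat G[[t]\cup\{n\}])$, for $0\le t\le T$, are non-decreasing and at most $2r$ by (12). Choose $t<T$ at which the next increment is at most $2r/T$. Put
$$Z_0=(X_{[t]},\hat G[[t]]),\qquad U_i=(\hat G_{il})_{l\le t}\quad(i>t).$$
By the chain rule and exchangeability, for distinct $i,j>t$,
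$$I(X_i;X_j,U_j,\hat G_{ij}\mid Z_0,U_i)\le2r/T.$$
Using this for both $(i,j)$ and $(j,i)$, we get
$$I(X_i,X_j;\hat G_{ij}\mid Z_0,U_i,U_j)\le4r/T\le4\gamma^2 .$$
Let $\psi(Z_0,U_i,U_j)=P(\hat G_{ij}=1\mid Z_0,U_i,U_j)$. This function is the same for all such pairs. Pinsker's inequality and (11) give
$$\mathbb E\,\ell\big(X_i,X_j,\psi(Z_0,U_i,U_j)\big)\le D+C\gamma.\tag{14}$$

*Step 4: making the labels independent.* Put $V_i=(X_i,U_i)$. The numbers $I(V_n;V_{t+1},\dots,V_{t+t'}\mid Z_0)$, for $0\le t'\le T'$, are non-decreasing. They are at most $2r+T$, by (12) and $H(U_n)\le T$. Choose $t'<T'$ at which the next increment is at most $(2r+T)/T'\le3\gamma^2$.

Set $s=t+t'$, $S=[s]$ and $Z=(Z_0,V_{t+1},\dots,V_s)$. Given $Z$, the $V_i$ with $i>s$ have a common law $Q_Z$, and $I(V_i;V_j\mid Z)\le3\gamma^2$ for distinct $i,j>s$. By Pinsker's inequality and (14),
$$\mathbb E\iint\ell\big(x,x',\psi(Z_0,u,u')\big)\,dQ_Z(x,u)\,dQ_Z(x',u')\le D+C\gamma.\tag{15}$$

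Let $\iota_0(z)$ be the mutual information of the pair with law $Q_z$. For each $i>s$ it is at most $\mathbb E[\mathrm{KL}(P_{X_i|U_i,Z}\|\mu)\mid Z=z]$. The pair $(U_i,Z)$ is a function of $(\hat G,X_S)$. Summing over $i>s$, and using convexity and superadditivity of relative entropy, we obtain
$$(n-s)\,\iota_0(Z)\le\mathbb E[L_S\mid Z].\tag{16}$$

*Step 5: restoring the marginal.* Let $\mu_z$ be the first marginal of $Q_z$, and let $\chi_z$ be its total variation distance from $\mu$. The variable $Z$ consists of $X_S$ and at most $T(T+T')$ bits, and $X_{S^c}$ is i.i.d. and independent of $X_S$. By (10),
$$I(X_n;Z)\le\frac{I(X_{S^c};Z)}{n-s}\le\frac{T(T+T')}{n-s}\le C\gamma^2 .$$
Hence $\mathbb E\chi_Z\le C\gamma$.

Define $U^z$ as follows. Given $\xi=x$, draw it from $Q_z(\cdot\mid x)$ with probability $\min(1,\frac{d\mu_z}{d\mu}(x))$, and otherwise output an erasure symbol. The law of $(\xi,U^z)$ is within $\chi_z$ of $Q_z$ in total variation. The optimal guess from two labels is at least as good as $\psi$, extended arbitrarily to erasures. So (15) gives $\mathbb E\,e(Z)\le D+C\gamma$.

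The erasure indicator has entropy $h(\chi_z)$. With $Q_z^U$ the second marginal of $Q_z$, we therefore have
$$\iota(z)\le h(\chi_z)+\int\mathrm{KL}\big(Q_z(\cdot\mid x)\,\|\,Q_z^U\big)\,d(\mu\wedge\mu_z)(x)\le h(\chi_z)+\iota_0(z).$$
Finally, $\mathbb E\,h(\chi_Z)\le h(C\gamma)\le C\eta^{1/9}$, and $nr/(n-s)\le r+C\eta^{1/2}$ by (10). Both claims about $\iota$ now follow from (16), using $\mathbb EL_S\le nr$ and (13) respectively. ∎

*Proof of Theorem 2.* The lower bound is trivial unless $\eta$ is small. In that case apply Lemma 2 to the nearest codeword in an optimal codebook, and then apply Lemma 1(ii) to each $U^z$.

For the upper bound we find a code with a small chance of success and improve it by concentration, as in blowing-up arguments [11]. Take $U$ with $I(\xi;U)\le r$ and $\operatorname{err}(U)=\delta_W(r)$. Label the vertices independently from their positions, obtaining $V=(U_1,\dots,U_n)$. Let $g(V)$ join $i$ and $j$ when $W_U(U_i,U_j)>\frac12$. Its mean distortion is $\delta_W(r)$, and (9) applies to its distortion once $U_i$ is added to the $i$-th block.

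Let $\imath=\log(dP_{V|X}/dP_V)$ and $q=1/(nr+2)$. The negative part of $\imath$ has mean at most $1$, so $\mathbb E\imath_+\le nr+1$ and $P(\imath\le nr+2)\ge q$. Put $t=\sqrt{2\log(2/q)/n}$. The event $\mathcal A$ that $\imath\le nr+2$ and $d_H(G,g(V))\le N(\delta_W(r)+t)$ has probability at least $q/2$.

Given $(X,G)$, an independent copy of $g(V)$ meets this distortion with probability at least $e^{-nr-2}P(\mathcal A\mid X,G)$. A codebook of $\lfloor e^{nr}\rfloor\ge e^{nr}/2$ independent copies therefore meets it with probability at least $P(\mathcal A)/(4e^2)\ge q/60$. Some fixed codebook does as well. By (9), its mean distortion is at most $\delta_W(r)+t+\sqrt{2\log(60/q)/n}$. ∎

*Proof of Theorem 1(a).* For any labelling, the graph $g(V)$ above has distortion $\operatorname{err}(U)$ and satisfies $I(G;g(V))\le nI(\xi;U)$. Thus $R_n\le n\,r_W$, and by convexity $R_n\le n\,\breve r_W$.

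Let $D>D_*$. Then $r=R_n(D)/n$ is bounded, so Lemma 2 applies with $\eta\to0$. By Jensen's inequality,
$$\breve r_W(D+C\eta^{1/9})\le\mathbb E\,\breve r_W(e(Z))\le\mathbb E\,\iota(Z)\le R_n(D)/n+o(1).$$
Lemma 1(i) gives the limit. The case $D=D_*$ follows from monotonicity of $R_n$ and right-continuity of $\breve r_W$. ∎

## Appendix B: Proofs of Theorem 3, Theorem 1(b) and Corollary 1

The function $f_\theta$ is continuously differentiable. Its second derivative is $-1/(w(1-w))$ on $(\theta,1-\theta)$ and zero outside. So for $u\le v$,
$$J_\theta(u,v)=\frac12\int_{u^\theta}^{v^\theta}\frac{\min(w-u,v-w)}{w(1-w)}\,dw.\tag{17}$$
It follows that $J_\theta(u,v)$ increases with the interval $[u,v]$, is superadditive over adjacent intervals, and satisfies
$$\tfrac12(v^\theta-u^\theta)^2\le J_\theta(u,v)\le\log2.\tag{18}$$
It vanishes exactly when $u^\theta=v^\theta$.

For $u\le v$ define the following quantities, and extend them symmetrically:
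$$B(u,v)=\sqrt{u^\theta v^\theta}+\sqrt{(1-u^\theta)(1-v^\theta)},\qquad\kappa(u,v)=\big(\min(\theta-u,\ v-1+\theta)\big)_+ .$$

**Lemma 3.** $J_\theta\le\pi^2(1-B)+\beta\kappa$.

*Proof.* Assume $u^\theta<v^\theta$. Substitute $w=\sin^2\varphi$ in (17), and let $t\le\pi/2$ be the length of the range of $\varphi$. Then $B=\cos t$.

Put $\sigma=\sqrt{w(1-w)}$. This is $1$-Lipschitz in $\varphi$, and $dw=2\sigma\,d\varphi$. Hence $v^\theta-u^\theta\le2t(\sigma+t)$ at every point of the range. The numerator in (17) is at most $2\sigma^2$, and it is also at most $v^\theta-u^\theta+\kappa$. It is therefore at most
$$\min\big(2\sigma^2,\,2t(\sigma+t)\big)+\kappa\le4t\sigma+\kappa .$$
Integration gives $J_\theta\le4t^2+\beta\kappa$, and $4t^2\le\pi^2(1-\cos t)$. ∎

**Lemma 4.** *Let $S(u,1)=2\beta(\theta-u)_+$ and $S(u,0)=2\beta(u-1+\theta)_+$. If $Y\sim\mathrm{Bernoulli}(u)$ and $\hat Y$ is any bit, then*
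$$I(Y;\hat Y)+\beta P(Y\ne\hat Y)\ge f_\theta(u)+\mathbb E\,S(u,\hat Y).$$

*Proof.* Let $\pi_u$ be the $\mathrm{Bernoulli}(u^\theta)$ mass function. Apply (8) with
$$\phi(y,\hat y)=\log(1-\theta)-\beta\mathbf 1\{y\ne\hat y\}-\log\pi_u(y).$$
By (3), $\mathbb E\phi=f_\theta(u)-\beta P(Y\ne\hat Y)$. The average of $e^{\phi(Y,\hat y)}$ over $Y$ equals $1$, except when $u<\theta$ and $\hat y=1$, or in the mirror case. For $u<\theta$ and $\hat y=1$ it equals
$$ue^\beta+(1-u)e^{-\beta}=1-(\theta-u)(e^\beta-e^{-\beta})\le e^{-S(u,1)} .$$
The mirror case is the same. ∎

**Lemma 5.** *Let $\mathcal P$ be a countable partition, and let $\vartheta:\Omega^2\to[0,\frac12]$ be symmetric and constant on products of cells. There is a reconstruction with distortion $\iint\min(W_{\mathcal P},1-W_{\mathcal P},\vartheta)$ and*
$$I(G;\hat G)\le nH(\mathcal P)+N\iint\big(h(W_{\mathcal P})-h(\vartheta)\big)_+ .$$

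*Proof.* Let $M$ list the cells of the vertices. Given $M$, each edge is Bernoulli with parameter $u=W_{\mathcal P}$. If $\vartheta<u<1-\vartheta$, use the test channel whose backward channel is binary symmetric with crossover probability $\vartheta$ [3]. Otherwise output the more likely value. Use these channels independently on the edges. Then
$$I(G;\hat G)\le H(M)+\sum_{i<j}I(G_{ij};\hat G_{ij}\mid M),$$
which is the stated bound. ∎

*Proof of Theorem 3.* The upper bound is Lemma 5 with $\vartheta=\theta$.

For the lower bound, let $Y^{(i)}=(G_{ij})_{j<i}$, and define $\hat Y^{(i)}$ likewise. Given $X_{<i}$, the pair $(X_i,Y^{(i)})$ is independent of the earlier rows. The chain rule therefore gives
$$I(G;\hat G)=I(X,G;\hat G)\ge\sum_{i=1}^nI(X_i,Y^{(i)};\hat Y^{(i)}\mid X_{<i}).$$
Fix $i=m+1$ and condition on $X_{<i}$. Drop the superscripts, and write $\xi=X_i$ and $u_j(x)=W(x,X_j)$. It suffices to bound from below the mean, over $X_{<i}$, of
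$$\mathcal E=I(\xi,Y;\hat Y)+\sum_{j\le m}\big[\beta P(Y_j\ne\hat Y_j)-\mathbb Ef_\theta(u_j(\xi))\big].$$

Split $[m]$ into sets $A$ and $A'$, each of size at least $\lfloor m/2\rfloor$. For $j\in A$, use fresh independent randomness to turn $Y_j$ into a bit $\tilde Y_j$. Do this so that, given $\xi$, the bit $\tilde Y_j$ has mean $u_j(\xi)^\theta$ and differs from $Y_j$ with probability $|u_j(\xi)-u_j(\xi)^\theta|$. Given $\xi$, the vector $\tilde Y$ and the bits $Y_j$ with $j\in A'$ are independent. Therefore
$$I(\xi,Y;\hat Y)\ge I(\xi,\tilde Y;\hat Y)+\sum_{j\in A'}I(Y_j;\hat Y_j\mid\xi).$$
For the first term we use
$$I(\xi,\tilde Y;\hat Y)=I(\xi;\hat Y,\tilde Y)+H(\tilde Y\mid\xi)-H(\tilde Y\mid\hat Y).$$
Here $H(\tilde Y\mid\xi)=\sum_{j\in A}\mathbb E\,h(u_j(\xi)^\theta)$. Comparison with a binary symmetric channel of crossover probability $\theta$ gives
$$H(\tilde Y\mid\hat Y)\le\sum_{j\in A}\big[\beta P(Y_j\ne\hat Y_j)+\beta\,\mathbb E|u_j(\xi)-u_j(\xi)^\theta|-\log(1-\theta)\big].$$
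Now use (3) on $A$ and Lemma 4 on $A'$. With $\Sigma(x,\hat y)=\sum_{j\in A'}S(u_j(x),\hat y_j)$, we obtain
$$\mathcal E\ge I(\xi;\hat Y,\tilde Y)+\mathbb E\,\Sigma(\xi,\hat Y).\tag{19}$$

Let $P_x(\tilde y)=\prod_{j\in A}\pi_{u_j(x)}(\tilde y_j)$. Apply (8) to (19) with $\phi=\frac12\log P_x(\tilde y)-\frac12\Sigma(x,\hat y)$. For either value of a bit $\hat y$ we have $S(u,\hat y)+S(v,\hat y)\ge2\beta\kappa(u,v)$. This removes $\hat Y$ from the bound:
$$\mathcal E\ge-\mathbb E\log\int\sqrt{\frac{P_{x'}(\tilde Y)}{P_\xi(\tilde Y)}}\ \prod_{j\in A'}e^{-\beta\kappa(u_j(\xi),u_j(x'))}\,d\mu(x').$$

Average over $X_{<i}$. By Jensen's inequality we may move the expectation over $(X_{<i},\tilde Y)$, given $\xi$, inside the logarithm, where it factorizes over $j$. Let $\bar B$ and $\bar\kappa$ be the averages of $B$ and $\kappa$ at $(W(\xi,y),W(x',y))$ over $y\sim\mu$. Each $j\in A$ contributes $\bar B\le e^{-(1-\bar B)}$. Since $\beta\kappa\le\beta\theta\le1$, each $j\in A'$ contributes at most $e^{-\beta\bar\kappa/2}$. By Lemma 3, the product is at most $\exp(-\lfloor m/2\rfloor K_\theta(\xi,x')/10)$. Summing over $m$ proves (5).

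For the last assertion, the information in (19) can only decrease if we condition on the cell of $\xi$. Apply (8) conditionally on that cell and continue as before. ∎

*Proof of Theorem 1(b) and Corollary 1.* At the water level of $D$ we have $\iint f_\theta(W)-\beta D=\rho(D)$. So (4) gives $R_n(D)\ge N\rho(D)+\mathcal E_n(\theta)$. The zero set of $K_\theta(x,\cdot)$ is $[x]_\theta$, and hence $\Lambda_\theta(t)\uparrow H_\theta$ by monotone convergence. By (5), the lower limit in Theorem 1(b) is at least $H_\theta$.

If $H_\theta<\infty$, the classes form, up to a null set, a countable partition $\mathcal P$ of entropy $H_\theta$. By symmetry, $W^\theta$ is almost everywhere constant on each product of classes. On such a product, either $W$ is constant, or $W\le\theta$, or $W\ge1-\theta$. In each case the integrals in (1) are unchanged when $W$ is replaced by $W_{\mathcal P}$. Lemma 5 gives $R_n(D)\le N\rho(D)+nH_\theta$.

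For an SBM, the inner integral in $\Lambda_\theta(t)$ is at most $\mu([x]_\theta)+e^{-tK_{\min}}$ for $t>0$. So $\Lambda_\theta(t)\ge H_\theta-ke^{-tK_{\min}}$, and $\Lambda_\theta(0)\ge H_\theta-k$. Summing over $m$ and using $1/(1-e^{-y})\le1+1/y$ proves the corollary. ∎

## Appendix C: Proofs of Theorem 4 and Corollary 2

Let $\mathcal P_m$ divide $[0,1]^d$ into $m^d$ equal cubes. On a product of two cells, the distance $\|x-y\|$ varies by at most $l=2\sqrt d/m$. The density of $\|X_1-X_2\|$ is bounded by a constant depending only on $d$.

By (17), $\omega_\theta(p,\varepsilon)$ is non-decreasing and superadditive in $\varepsilon$. Splitting $\mathbb R$ into arithmetic progressions of step $\varepsilon$, and using superadditivity of $J_\theta$ with (18), gives $\omega_\theta(p,\varepsilon)\le\varepsilon\log2$. In particular, $\varepsilon_n\ge1/n$.

*Proof of Theorem 4.* Constants here depend only on $d,\tau_0,\tau_1$.

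*Upper bound.* On $[u,v]$, the concave function $f_\theta$ exceeds its chord by at most $2J_\theta(u,v)$. So a random variable $w\in[u,v]$ satisfies $f_\theta(\mathbb Ew)-\mathbb Ef_\theta(w)\le2J_\theta(u,v)$. Applying this on each product cell gives
$$\iint\big[f_\theta(W_{\mathcal P_m})-f_\theta(W)\big]\le2\iint J_\theta\big(p(\|x-y\|-l),\,p(\|x-y\|+l)\big)\le C\omega_\theta(p,2l).$$
Take $m=\lceil8\sqrt d/\varepsilon_n(p,\theta)\rceil$. Then $n\,\omega_\theta(p,2l)\le1$, and (5) gives the upper bound.

*Lower bound.* Fix $\tau_2\in(\tau_1,\sqrt d/2)$. Every point $x$ of the cube has a corner at distance at least $\sqrt d/2$. So a fraction at least $c_1>0$ of all unit vectors $e$ satisfy $x+se\in[0,1]^d$ for all $0\le s\le\tau_2$. Polar coordinates then also show that the density of $\|X_1-X_2\|$ is bounded below on $[\tau_0,\tau_1]$.

Let $x'=x+tv$ be in the cube, with $\|v\|=1$. For a suitable $c_2>0$, at least half of the directions above satisfy $|e\cdot v|\ge c_2$. Take such an $e$, and put $y=x+se$ with $s\in[\tau_0/2,\tau_2]$. Then
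$$\|y-x'\|^2-s^2=t\,(t-2s\,e\cdot v).$$
If $t\le c_2\tau_0/2$, it follows that $\|y-x'\|$ differs from $s$ by at least $c_3t$, with a sign that does not depend on $s$. Suppose also that $c_3t\le\min(\tau_0/2,\tau_2-\tau_1)$. Integrating in polar coordinates, and using monotonicity of $J_\theta$ in the interval, we find
$$K_\theta(x,x')\ge c\,\omega_\theta(p^\circ,c_3\|x-x'\|).\tag{20}$$
Fix a partition into cubes so small that (20) holds for any two points in one cell.

Let $\varepsilon=\varepsilon_n(p^\circ,\theta)$. We may assume $\varepsilon<1$, since $\mathcal E_n\ge0$. Then $n\,\omega_\theta(p^\circ,2\varepsilon)>1$, and superadditivity gives $n\,\omega_\theta(p^\circ,y)\ge y/(2\varepsilon)-1$ for all $y>0$. For $0<\lambda\le n$, the inner integral in the localized $\Lambda_\theta(\lambda)$ is therefore at most
$$C\int_{\mathbb R^d}e^{-c\lambda\|z\|/(n\varepsilon)}\,dz\le C(n\varepsilon/\lambda)^d .$$
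Insert this into (5). The sum of $\log(10n/\lfloor m/2\rfloor)$ over $2\le m<n$ is $O(n)$. Omitting the terms $m=0,1$ costs at most $2d\log n$. This proves (6), and the last assertion follows from (4). ∎

*Proof of Corollary 2.* Constants may now depend on $p$, and we may assume that $n$ is large. Choose $\tau_0<\tau<\tau_1$. By monotonicity, (7) holds on all of $[0,\sqrt d]\setminus\{\tau\}$; let $c_p$ be its lower constant. Write $s=\|x-y\|$, and put
$$\varepsilon=\big(D-D_*+n^{-(1+a)/(1+2a)}\big)^{1/(1+a)}.$$
Part (a) asserts that $R_n(D)=dn\log(1/\varepsilon)+O(n)$.

*Upper bound in (a).* Call a product cell of $\mathcal P_m$ *mixed* if $W-\frac12$ does not have a constant strict sign on it. Mixed cells have total measure $O(l)$, and $|W-\frac12|=O(l^a)$ almost everywhere on them. So Lemma 5 with $\vartheta=\frac12$ gives distortion at most $D_*+Cl^{1+a}$ at rate $dn\log m$. If $D-D_*\ge n^{-(1+a)/(1+2a)}$, it suffices to take $m$ of the order of a large multiple of $1/\varepsilon$.

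Otherwise it is enough to bound $R_n(D_*)$, and we take $m=\lceil n^{1/(1+2a)}\rceil$. If $a=0$, set $\vartheta=0$ on mixed cells and $\vartheta=\frac12$ elsewhere. The distortion is then at most $D_*$, and the additional rate is $O(Nl)=O(n)$.

If $a>0$, set $\vartheta=\frac12-b$, where $b=Al^a$ and $A$ is a large constant. On the set $|s-\tau|\le cb^{1/a}$, which has measure at least $c'b^{1/a}$, we have $|W_{\mathcal P_m}-\frac12|\le b/2$. Compared with $\vartheta=\frac12$, the distortion therefore falls by at least $c'b^{1+1/a}/2$. This exceeds $Cl^{1+a}$ when $A$ is large. The rate integrand in Lemma 5 is $O(b^2)$ and is supported on a set of measure $O(b^{1/a})$. The additional rate is thus $O(Nl^{1+2a})=O(n)$.

*Lower bound in (a).* We may assume that $\varepsilon$ is below a small constant. Put $c_0=\min(c_p/2,\frac14)$ and
$$b=\frac{c_0}{n\varepsilon^{1+a}},\qquad\theta=\tfrac12-b .$$
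Since $n\varepsilon^{1+2a}\ge1$, we have $b\le c_0\varepsilon^a$. Also $\beta\le Cb$.

The difference $\beta\min(W,1-W)-f_\theta(W)$ is at most $\beta b$. It vanishes unless $|W-\frac12|<b$, which forces $|s-\tau|\le\varepsilon$. So (4) gives
$$R_n(D)\ge\mathcal E_n(\theta)-CN\beta b\varepsilon-N\beta(D-D_*)\ge\mathcal E_n(\theta)-Cn .$$

Let $y=A\varepsilon$ with $A\ge1$ a large constant. For $s\in[\tau-2y,\tau-y]$, the values $p(s)$ and $p(s+3y)$ lie on opposite sides of $\frac12$, each at distance at least $c_py^a\ge2b$ from it. By (17), $J_\theta(p(s),p(s+3y))\ge2bc_py^a$. Hence
$$n\,\omega_\theta(p^\circ,3y)\ge2c_pc_0A^{1+a}>1 .$$
Thus $\varepsilon_n(p^\circ,\theta)\le3A\varepsilon$, and (6) completes the proof of (a).

*Lower bound in (b).* Let $\theta$ be the water level of $D$. The clipped function $g=(p^\circ)^\theta$ is monotone and non-constant. So $\int(g(s)-g(s+y))\,ds$ is a positive multiple of $y$. By (18) and the Cauchy–Schwarz inequality, $\omega_\theta(p^\circ,y)\ge cy^2$ for $y\le1$. Hence $\varepsilon_n(p^\circ,\theta)=O(n^{-1/2})$, and (4) and (6) give the bound.

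*Upper bound in (b).* For fixed $w$, the set of $s$ with $p(s+y)<w<p(s)$ has length at most $y$. On this set the numerator in (17) is $O(y)$, because $p$ is Lipschitz. So $\omega_\theta(p,y)\le C\beta y^2$ for every $\theta$, and (6) gives
$$\mathcal E_n(\theta)\le\tfrac d2n\log n+\tfrac d2n\log(1+\beta)+Cn .$$
Apply Lemma 4 to the one-edge test channels at the water level of $D$, and use $f_\theta\le\log2$. For every $\theta$ this gives
$$\iint f_\theta(W)-\beta D\le\min\big(\rho(D),\ \log2-\beta D\big).$$
In (4), use the first bound when $\beta\le(2\log2)/D$ and the second otherwise. For large $n$, every term of the supremum is then at most $N\rho(D)+\frac d2n\log n+O(n)$. ∎
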